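# The Price of Polynomial Time in the Linear Logistic Model and Applications to Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known confidence bounds for the linear logistic model either impose a burn-in condition or lose a factor $\sqrt d$ in width, which corresponds to a factor $d$ in sample size. We prove that no efficient method avoids this loss in sample size. There are fixed designs on which $\theta^*$ can be estimated consistently, uniformly over a Euclidean ball. Yet unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm with $d^{1-\epsilon}$ times as many samples can find even the sign of one large coefficient on all of them. The model is well specified and involves no sparsity. The exponent is optimal, since maximum likelihood with $\tilde O(d)$ times the data matches every estimator. Over polytopes, the worst-case overhead is $\min\{d,1/\kappa_0\}^{1-o(1)}$ up to logarithms, where $\kappa_0$ is the smallest reward variance. If factoring is hard, the gap occurs on one explicit sequence of designs. We derive consequences for pure exploration from logged data and for contextual bandits.

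## 1. Introduction

The linear logistic model is the standard description of clicks and pairwise preferences. A measurement $x_s\in\mathbb R^d$ returns $y_s\sim\mathsf{Bernoulli}(\mu(x_s^\top\theta^*))$, where $\mu(u)=1/(1+e^{-u})$. The basic question is how accurately a given list of measurements determines $x^\top\theta^*$ at a test point $x$.

For linear rewards this question is settled. For every design and every tractable convex parameter set, a convex program gives an estimator within a constant factor of the minimax error (Donoho, 1994; Juditsky and Nemirovski, 2009).

For logistic rewards, Jun, Jain, Mason and Nassif (2021) proved that the maximum likelihood estimator (MLE) has confidence width $O(\|x\|_{H^{-1}}\sqrt{\log(n/\delta)})$, where $H$ is the Fisher information. Their bound needs the burn-in condition $\max_s\|x_s\|^2_{H^{-1}}\lesssim 1/(d+\log(n/\delta))$. Bounds without such a condition are wider by $\sqrt d$ (Faury et al., 2020). Either way, a factor $d$ enters the sample size. Jun et al. ask for the best possible burn-in and for the true role of the minimum variance $\kappa_0$.

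One could hope that the factor $d$ is a defect of the MLE, and that a better estimator is nearly optimal on every design, as in the linear model. We show that no such estimator runs in polynomial time. Our contributions are as follows.

**A tight statistical–computational gap.** Under the usual assumptions $\|x_s\|\le1$ and $\|\theta^*\|\le S$, efficient estimators can need $d^{1-\epsilon}$ times as many samples as the best estimator. They never need more than $\tilde O(d)$ times as many. In this competitive sense, the MLE is essentially the best polynomial-time estimator. The lower bound assumes only $\mathsf{NP}\ne\mathsf{RP}$ (Section 2).

**Limits for pure exploration from logged data.** The same gap arises when choosing between two arms from i.i.d. logged measurements (Section 3).

**A computational role for $1/\kappa_0$.** Over any polytope of parameters, an overhead of $\tilde O(1/\kappa_0)$ also suffices for efficient estimation. This exponent is optimal too (Section 4).

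**Limits for contextual bandits.** No efficient algorithm is within a factor $d^{o(1)}$ of the minimax regret of every context distribution, even with two arms (Section 5).

## 2. Computational Limits on Confidence Intervals for the Linear Logistic Model

A *design* consists of a radius $S$ and rational vectors $x_1,\dots,x_n\in\mathbb R^d$ with $\|x_s\|\le1$, repetitions allowed. We call $x_s$ a *row* and $x_s^\top\theta^*$ its *logit*. One *pass* supplies an independent label for each row, so $m$ passes supply $mn$ labels. An algorithm receives the design and the labels.

Fix a rational $\epsilon\in(0,1)$ and put $\gamma=1/(\lceil400/\epsilon\rceil+2)$.

- A design is **learnable** if some estimator, with one pass and unlimited computation, satisfies
$$\mathbb P\big(\|\hat\theta-\theta^*\|\le d^{-\gamma}S\big)\ge1-\exp(-d^\gamma)\qquad\text{for all }\|\theta^*\|\le S .$$
- An algorithm **recovers the sign** on a design if it outputs $\operatorname{sign}(\theta_1^*)$ with probability at least $2/3$ whenever $\|\theta^*\|\le S$ and $|\theta^*_1|\ge\gamma S$.

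**Theorem 1.** *Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm recovers the sign from $\lfloor d^{1-\epsilon}\rfloor$ passes on every learnable design. This holds even if we restrict to designs with $n\le d^{17}$, $S=d^3$ and $d$ above any fixed constant.*

**Remark 1.** On a learnable design, one pass gives intervals of half-width $d^{-\gamma}S$ at all unit test points simultaneously. By Theorem 1, an efficient procedure cannot guarantee a half-width below $\gamma S$ at $x=e_1$, even with far more data. This is within a constant factor of the interval $[-S,S]$, which uses no data.

Theorem 1 treats the design as part of the input. The next result allows unlimited preprocessing of the design.

**Theorem 2.** *For every language $\mathsf A\in\mathsf{NP}\cap\mathsf{coNP}$ there are learnable designs $D_1,D_2,\dots$, with $D_r$ computable in time $\mathrm{poly}(r)$, such that the following holds. If randomized circuits of size $\mathrm{poly}(r)$ recover the sign on $D_r$ from $\lfloor d^{1-\epsilon}\rfloor$ passes, then $\mathsf A\in\mathsf{P/poly}$. In particular, for one explicit sequence of designs, such circuits would yield polynomial-size circuits for factoring.*

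**Comparison to previous work.** Several papers reduce the dimension dependence of fixed-design inference. Mason, Jun and Jain (2022) attribute the burn-in to the bias of the MLE and conjecture that bias correction shortens it. Under regularity conditions, Lin et al. (2024) show that the jackknife needs $n\gg d^{3/2}$ rather than $n\gg d^2$. Bae and Lee (2026) obtain a dimension-free width from a one-step correction of an accurate pilot estimate. Theorem 1 leaves room for better sufficient conditions of this kind. It shows that every efficient method, whatever its condition, still loses $d^{1-\epsilon}$ on some design.

Chardon, Pathak and Zhivotovskiy (2026) show that the worst-case quantile of the logistic log-likelihood ratio has order $d\log(en/d)+\log(1/\delta)$ for $n\ge d\ge3$. Their lower bound concerns that one statistic, whereas ours concerns all efficient procedures.

The positive theory of Juditsky and Nemirovski (2009) covers Gaussian, Poisson and discrete observations whose *means* are affine in the parameter. Theorem 1 shows that it cannot be extended to Bernoulli observations whose *logits* are affine.

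Gaps between sample size and computation are known in PAC learning (Decatur, Goldreich and Ron, 1999) and in sparse problems (Berthet and Rigollet, 2013). Closest to our result is the gap of Zhang, Wainwright and Jordan (2014) for fixed-design sparse regression, which also rests on a worst-case assumption. There the parameter set is nonconvex and the estimate must be sparse. Here the parameter set is a ball, the log-likelihood is concave, and the output is unrestricted. We know of no earlier gap in this setting.

**Tightness of our bound.** The matching upper bound follows from the classical testing and covering argument of Le Cam (1973) and Birgé (1983). We include its short proof in Appendix B.

**Proposition 1.** *Let $\Theta$ be a compact convex subset of the ball of radius $S$, and let $\rho$ be a seminorm. Suppose that some one-pass estimator has $\rho$-error at most $w$ with probability at least $2/3$, for all $\theta^*\in\Theta$. If*
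$$m\ge18\big(d\log(1+2Smn)+\log(e/\delta)\big),$$
*then with probability at least $1-\delta$, every $\hat\theta\in\Theta$ whose $m$-pass log-likelihood is within $1$ of the maximum over $\Theta$ satisfies $\rho(\hat\theta-\theta^*)\le2w$.*

On a ball or an explicit polytope, such a $\hat\theta$ can be found in polynomial time.

*Proof sketch of Theorem 1.* We start with two formulas $F_+$ and $F_-$, exactly one of which is satisfiable. Each literal $L$ has an unknown weight $b_L\in[0,1]$, and the weights obey a linear relaxation of the formulas. Opposite literals of $F_\pm$ have total weight $(1\pm\beta)/2$, where $\beta$ is a rescaling of $\theta_1^*$. There are three ideas.

1. *The link function tests integrality.* Each literal owns many rows that are rarely labeled 1, at a rate proportional to $e^{-b_L}$. For a large $\Lambda$, nuisance parameters may raise about an $e^{-\Lambda}$ fraction of these logits by $\Lambda b_L$. The relative effect on the rate is about $e^{-\Lambda(1-b_L)}$. So a weight can be understated only if it is close to 1, and it is never overstated. An unsatisfiable formula has a variable whose two weights are both far from 1. Knowing which formula is unsatisfiable therefore reveals $\beta$.

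2. *A satisfying assignment can be hidden.* By matching moments, we make weight 1 look like weight 0 for $d^{1-\epsilon}$ passes. The labels can then be simulated without knowing which formula is satisfiable. An efficient estimator run on the simulated labels would tell us which one is.

3. *A ball can imitate a polytope.* We add rows whose labels are essentially constant while the linear constraints hold, but which reveal all of $\theta^*$ once a constraint is violated.

Moment matching is a standard lower-bound device (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2016). The step from choosing between two formulas to deciding satisfiability is due to Selman (1979). The full proof is in Appendix A. ∎

## 3. Transductive Pure Exploration from Logged Data

In the transductive problem, measurements from a set $\mathcal X$ are used to find the best arm in a set $\mathcal Z$. Suppose a logging policy drew the measurements i.i.d. and uniformly from the rows of a design. Take $\mathcal Z=\{e_1/2,-e_1/2\}$, so that the gap is $\Delta_{\min}=|\theta_1^*|$.

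**Corollary 1.** *Consider learnable designs with $n\le d^{17}$ and $d$ large, and parameters in the ball with $\Delta_{\min}\ge\gamma S$. Then $O(n\log d)$ logged samples suffice to identify the best arm with probability $0.99$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm does so with probability $0.7$, on all these instances, from $\lfloor n\lfloor d^{1-\epsilon}\rfloor/2\rfloor$ samples.*

In particular, the gap also holds for i.i.d. covariates with a known distribution.

## 4. $1/\kappa_0$ Is Computationally Necessary

The designs of Theorem 1 contain rows with very small variance. We now show that small variances are needed, and how small they must be.

In this section the input consists of rows of any norm, a bounded polytope $\Theta$ given by inequalities, a test point $x$, and a number $w>0$. We are promised that some one-pass estimator of $x^\top\theta^*$ has error at most $w$ with probability at least $2/3$, for all $\theta^*\in\Theta$. Define
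$$\kappa_0=\min_{s\le n,\ \theta\in\Theta}\dot\mu(x_s^\top\theta).$$

**Theorem 3.**

1. *A polynomial-time estimator attains error $15w$ with probability at least $2/3$ from $\lceil\kappa_0^{-1}\log(20n)\rceil$ passes.*
2. *Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time estimator always attains error $d^\gamma w$ with probability at least $2/3$ from $\lfloor d^{1-\epsilon}\rfloor$ passes. This holds even for inputs with $n\le d$ and $1/\kappa_0\le d$.*

Together with Proposition 1, this shows that polynomial time costs at most a factor $\tilde O(\min\{d,1/\kappa_0\})$ in sample size. Neither $d^{1-\epsilon}$ nor $\kappa_0^{-(1-\epsilon)}$ suffices. All logits in Part 2 are $O(\log d)$ in magnitude, so the gap does not require exponentially rare outcomes.

## 5. Two-Armed Contextual Bandits

In each of $T$ rounds, a pair of arms of norm at most 1 is drawn independently from a known, finitely supported distribution. The learner pulls one arm and observes its logistic reward. An *instance* consists of this distribution, $S$ and $T$. Its minimax regret is the smallest expected pseudo-regret that a learner can guarantee for all $\|\theta^*\|\le S$.

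**Theorem 4.** *Let $\gamma$ correspond to $\epsilon=1/2$. Consider the instances whose minimax regret is at most $d^{-\gamma}\sqrt T$. Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm running in time polynomial in $T$ and the description of the instance guarantees $\mathbb E[\mathsf{Reg}_T]\le\gamma\sqrt T/2000$ on all of them.*

Thus efficient algorithms cannot adapt fully to the context distribution, even when it is known.

## 6. Future work

Our designs are worst-case constructions, and we have not optimized the polynomials that bound $n$ and $S$. It would be useful to know whether natural random designs show a gap.

Our bounds are tight for the sample size, but the ratio of errors that we obtain is only $d^\gamma$. The largest possible ratio at equal sample sizes remains open.

Finally, the reduction does not cover a learner who chooses the measurements. Such a learner could sample a few rare rows many times and read the weights directly.

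# Appendix

## A. Proofs of Theorems 1 and 2

Section A.1 builds a design from a pair of formulas. Lemmas 1 and 2 show that the design is learnable. Lemmas 3 and 4 show that its labels can be simulated. Section A.4 completes the reductions.

### A.1 The construction

Let $F_+$ and $F_-$ be CNF formulas with exactly three literals per clause, repetitions allowed. They share $r\ge0$ *public* variables, and each has its own *private* variables. For $a\in\{+1,-1\}$ and $\bar z\in\{0,1\}^r$, let $F_a[\bar z]$ be $F_a$ with the public variables set to $\bar z$. The pair is **exclusive** if, for every $\bar z$, at least one of $F_+[\bar z]$ and $F_-[\bar z]$ is unsatisfiable.

Let $N$ be the total number of variables and clauses, increased if necessary to exceed a large constant depending on $\epsilon$. Add unused variables so that each formula has exactly $N$ private variables. Implied constants depend only on $\epsilon$, and $o(1)$ refers to $N\to\infty$. Set
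$$q=\lceil400/\epsilon\rceil,\qquad k=\lceil4/\epsilon\rceil,\qquad M=N^q,\qquad R=N^{31},\qquad \sigma=6/R,$$
$$\Lambda=\lceil10\log N\rceil,\qquad \tau=\lceil(q-6)\log N\rceil .$$

**Coordinates.** We use scalars $\beta,h$ and a vector $\phi$. The coordinate $h$ plays the role of the constant 1. The entries of $\phi$ are:

- $z_i$ for each public variable;
- $b_L$, $v_{L,j}$ and $v'_{L,j}$ for each of the $4N$ private literals $L$ and each $j\in[M]$.

Hence $d=2+r+4N(2M+1)$. It follows that $N^{q+1}\le d\le9N^{q+1}$ and $d^\gamma\le N$. Put $S=d^3$ and
$$\theta=\frac{S}{1+1/q}\Big(\frac\beta q,\ h,\ \frac\phi d\Big),\qquad\text{so that}\qquad\theta_1=\frac{S\beta}{q+1}. \tag{1}$$
On the ball $\|\theta\|\le S$ we have $|h|\le1+1/q\le1.01$, and every coordinate of $(\beta,h,\phi)$ has magnitude at most $2d$.

**Constraints.** Write $B_a=(h+a\beta)/2$. The *weight* of a private literal $L$ is $b_L$. The $i$-th public variable has weight $z_i$, and its negation has weight $h-z_i$. Consider the following linear constraints.

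- **(C1)** $0\le z_i\le h$. For each private literal $L$ of $F_a$, $b_L\ge0$ and $b_L+b_{\bar L}=B_a$.
- **(C2)** The three weights in each clause of $F_a$ sum to at least $B_a$.
- **(C3)** $0\le v_{L,j}\le\Lambda b_L$ and $\frac1M\sum_jv_{L,j}\le N^{-9}h$.
- **(C4)** $0\le v'_{L,j}\le(2\Lambda+k+2)h$ and $\frac1M\sum_jv'_{L,j}\le N^{-29}h$.

The true parameter is not assumed to satisfy them. Write them as at most $3d$ inequalities $\ell\le0$, where each $\ell$ is a linear form. The absolute coefficients of each $\ell$ sum to $O(\log N)$. Since $d\ge N^{401}$,
$$R|\ell|\le d^2/10\quad\text{on the ball}. \tag{2}$$

**Probes.** The *probes* are the following linear forms, with $j$ an integer:

- $10h$;
- $R\ell-jh$, for each constraint $\ell$ and $5\le j\le d^2$;
- $Rz_i-jh$, for each $i\le r$ and $5\le j\le R-5$.

There are at most $4d^3$ probes, and each has magnitude at most $2d^2$ on the ball.

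**Rows.** We specify each row by its logit, which is a linear form in $\theta$. Let $\lambda=\lceil6\log d\rceil$.

- *Rare rows:* $u_{L,j}=-\tau h-b_L+v_{L,j}+v'_{L,j}$, for each private literal $L$ and $j\in[M]$.
- *Public rows:* $\theta_i/S$, for the indices $i$ that correspond to $h,z_1,\dots,z_r$.
- *Probe rows:* $\lambda f$ and $\lambda f+\theta_i/S$, for each probe $f$ and each $i\in[d]$.

Each rare row is listed once. Each of the at most $5d^4$ other rows is listed $d^{12}$ times. Thus $n\le d^{17}$. Every logit has magnitude at most $d^3=S$ on the ball, so every row has norm at most 1. The design is rational and computable in time $\mathrm{poly}(N)$.

### A.2 One pass is enough

Call a parameter **nearly feasible** if

- $0.1\le h\le1+1/q$;
- $\ell\le\sigma$ for every constraint $\ell$;
- each $z_i$ is within $\sigma$ of $0$ or of $h$.

In that case, let $\bar z_i$ be $0$ or $1$ accordingly. Let $Y_L$ be the number of ones among the $M$ rare rows of $L$ in one pass. Given $a$ and a number $\hat h$, define
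$$\hat b_L=\log(M/Y_L)-\tau\hat h,\qquad \hat\beta=a\Big(2\max_L(\hat b_L+\hat b_{\bar L})-\hat h\Big), \tag{3}$$
where the maximum is over the private literals of $F_a$.

**Lemma 1.** *Suppose that the parameter is nearly feasible and $F_a[\bar z]$ is unsatisfiable. With probability at least $1-e^{-2N}$, we have $|\hat\beta-\beta|=O(N^{-3/2})$ for every $\hat h$ with $|\hat h-h|\le N^{-2}$.*

*Proof.* **Step 1: Some variable has two small weights.** By (C1), $B_\pm\ge-3\sigma$. Since $B_++B_-=h$, we get $B_\pm\le h+3\sigma$, and then $b_L\le h+5\sigma$ for every $L$.

We claim that some private literal of $F_a$ has $b_L\le0.68$ and $b_{\bar L}\le0.68$. Suppose not. Then each private variable of $F_a$ has a literal of weight above $0.68$. So $B_a\ge0.68-2\sigma$, and each opposite literal has weight at most $B_a+\sigma-0.68<0.68$.

Set the heavy literals to true and the public variables to $\bar z$. Some clause of $F_a$ is then false. A false public literal has weight at most $\sigma$, so (C2) gives
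$$B_a-\sigma\le3\max\{\sigma,\ B_a+\sigma-0.68\}.$$
Hence $B_a\le4\sigma$ or $B_a\ge1.02-2\sigma$. Both contradict $0.68-2\sigma\le B_a\le1.01+3\sigma$.

**Step 2: The effect of the nuisance parameters.** Let $\rho_L=\frac1M\sum_j\exp(v_{L,j}+v'_{L,j})$. We always have $\rho_L\ge e^{-2\sigma}$.

Now suppose $b_L\le0.68$. Write $v$ and $v'$ for the positive parts of $v_{L,j}$ and $v'_{L,j}$. By (C3) and (C4), $e^v=O(N^{6.8})$ and $e^{v'}=O(N^{20.2})$. The averages of $v$ and $v'$ over $j$ are at most $2N^{-9}$ and $2N^{-29}$. Moreover,
$$e^{v+v'}-1=(e^v-1)+e^v(e^{v'}-1)\le ve^v+v'e^{v+v'}.$$
Averaging over $j$ gives $\rho_L\le1+O(N^{6.8-9}+N^{27-29})$. Therefore
$$\log\rho_L\ge-2\sigma\ \text{ for all }L,\qquad|\log\rho_L|=O(N^{-2})\ \text{ if }b_L\le0.68. \tag{4}$$

**Step 3: Concentration.** Every rare logit satisfies
$$u_{L,j}\le-(\tau-3\Lambda)h+O(1)\le-2\log N.$$
Hence $\mu(u_{L,j})=e^{u_{L,j}}(1+O(N^{-2}))$, and
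$$\mathbb EY_L=Me^{-\tau h-b_L}\rho_L\,(1+O(N^{-2})).$$
Since $(q-6)(1+1/q)\le q-5$, this mean is $\Omega(N^5)$. By the multiplicative Chernoff bound, $|Y_L/\mathbb EY_L-1|\le N^{-3/2}$ for all $4N$ literals, except with probability $8Ne^{-\Omega(N^2)}\le e^{-2N}$. On this event,
$$\hat b_L=b_L-\log\rho_L+O(N^{-3/2}).$$

By (4) and (C1), every private literal of $F_a$ satisfies $\hat b_L+\hat b_{\bar L}\le B_a+O(N^{-3/2})$. The literal from Step 1 also satisfies $\hat b_L+\hat b_{\bar L}\ge B_a-O(N^{-3/2})$. So the maximum in (3) equals $B_a+O(N^{-3/2})$. The lemma follows because $\beta=a(2B_a-h)$. ∎

**Lemma 2.** *If the pair is exclusive, then the design is learnable.*

*Proof.* Fix any $\theta^*$ in the ball.

**Step 1: Reading the repeated rows.** Each public or probe row has a count of zeros and a count of ones among its $d^{12}$ copies. Let $\mathcal E$ be the event that every such count is within $\sqrt{2\nu d}+d$ of its mean $\nu$. Bernstein's inequality gives $\mathbb P(\mathcal E)\ge1-20d^4e^{-d}$.

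Call a repeated row *balanced* if both of its counts are at least $d^6/30$. On $\mathcal E$ the following hold.

- (i) A row whose logit has magnitude at most $\lambda+1$ is balanced. Indeed, both means are at least $d^{12}e^{-\lambda-1}/2\ge d^6/15$.
- (ii) The empirical log-odds of a balanced row are within $d^{-2}$ of its logit. Indeed, both means must be at least $d^6/60$, so both counts have relative error $O(d^{-5/2})$.

We work on $\mathcal E$ from now on.

**Step 2: A balanced probe reveals everything.** Suppose that all $d+1$ rows of some probe $f$ are balanced. We estimate $\theta_i^*/S$ by the difference between the empirical log-odds of the rows $\lambda f+\theta_i/S$ and $\lambda f$. By (ii), $\|\hat\theta-\theta^*\|\le2d^{-3/2}S\le S/N$.

**Step 3: Otherwise the parameter is nearly feasible up to sign.** If there is no such probe, then (i) shows that $|f(\theta^*)|>1$ for every probe $f$. In particular, $|h|>0.1$.

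The public rows are balanced by (i). By (ii), they give estimates with $|\hat h-h|\le2d^{-2}$ and $|\hat z_i-z_i|\le2/d$. So we know the sign of $h$. Flipping all labels replaces $\theta^*$ by $-\theta^*$, so we may assume $h>0.1$.

Suppose $R\ell\ge5h$ for some constraint. By (2), the integer $j$ nearest to $R\ell/h$ lies in $[5,d^2]$. Then $|R\ell-jh|\le h/2\le1$, a contradiction. Hence $\ell<5h/R\le\sigma$ for every constraint.

The same argument shows that $Rz_i/h\notin[5,R-5]$. With (C1), each $z_i$ is therefore within $\sigma$ of $0$ or $h$. So the parameter is nearly feasible.

**Step 4: Putting it together.** In the situation of Step 3, we recover $\bar z$ by comparing each $\hat z_i$ with $\hat h/2$. Exhaustive search finds an $a$ for which $F_a[\bar z]$ is unsatisfiable. We compute $\hat\beta$ by (3), and let $\hat\theta$ correspond to $(\hat\beta,\hat h,0)$ in (1).

Near feasibility bounds every entry of $\phi$ by $O(\log N)$. Lemma 1 then gives
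$$\|\hat\theta-\theta^*\|=S\cdot O\big(N^{-3/2}+d^{-1/2}\log N\big)\le S/N.$$
The total failure probability is at most $20d^4e^{-d}+e^{-2N}\le e^{-N}$. Since $N\ge d^\gamma$, the design is learnable. ∎

### A.3 Simulating many passes

Let $m=\lfloor d^{1-\epsilon}\rfloor$. Define
$$g_0=-1,\qquad g_1=0,\qquad g_2=\Lambda-1,\qquad g_i=2\Lambda+i\quad(3\le i\le k+1),$$
and put $p_i=\mu(-\tau+g_i)$. For a distribution $\nu$ on $\{0,\dots,k+1\}$, let $\mathsf{Mix}(\nu)$ be the following law on $\{0,1\}^m$: draw $i\sim\nu$, and then draw $m$ independent $\mathsf{Bernoulli}(p_i)$ labels.

**Lemma 3.** *There are explicit distributions $\nu_0$ on the odd indices and $\nu_1$ on the even indices such that:*

1. *$\nu_1(2)=O(N^{-10})$, and each index $i\ge3$ has probability $O(N^{-30})$ under both distributions;*
2. *$\mathrm{TV}(\mathsf{Mix}(\nu_0),\mathsf{Mix}(\nu_1))=O(N^{-2q})$.*

*Proof.* Put $c_i=\prod_{j\ne i}|p_i-p_j|^{-1}$. A divided difference on $k+2$ nodes annihilates polynomials of degree at most $k$. Hence
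$$\sum_i(-1)^ic_ip_i^{\,l}=0\qquad(l=0,\dots,k). \tag{5}$$
Taking $l=0$ shows that the odd and the even $c_i$ have a common sum $Z\ge c_1$. Let $\nu_0(i)=c_i/Z$ for odd $i$, and $\nu_1(i)=c_i/Z$ for even $i$.

*Part 1.* Consecutive $g_i$ differ by at least 1, and $-\tau+g_i\le-3$ for all $i$. Therefore $p_{i+1}\ge2p_i$, and
$$\tfrac12\max(p_i,p_j)\le|p_i-p_j|\le\max(p_i,p_j)\qquad(i\ne j).$$
For $i\ge2$ this yields
$$\frac{c_i}{Z}\le\frac{c_i}{c_1}\le2^{k+1}\prod_{j=1}^{i}\frac{p_j}{p_i}.$$
For $i=2$ the right side is $O(p_1/p_2)=O(e^{-\Lambda})$. For $i\ge3$ it is $O(p_1p_2/p_i^2)=O(e^{-3\Lambda})$. Since $e^{-\Lambda}\le N^{-10}$, Part 1 follows.

*Part 2.* For $y\in\{0,1\}^m$, expand
$$\prod_{s=1}^mp^{y_s}(1-p)^{1-y_s}=\sum_{I\subseteq[m]}p^{|I|}\chi_I(y),\qquad\chi_I(y)=\prod_{s\in I}(2y_s-1)\prod_{s\notin I}(1-y_s).$$
Here $\sum_y|\chi_I(y)|=2^{|I|}$. By (5), the terms with $|I|\le k$ have the same average under $\nu_0$ and $\nu_1$. So the $\ell_1$ distance between the mixtures is at most
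$$\sum_{l>k}\binom ml(2p_{k+1})^l\le\sum_{l>k}(2mp_{k+1})^l.$$
Now $p_{k+1}=O(N^{26-q})$ and $m\le9N^{q+1-\epsilon q}$. Since $\epsilon q\ge400$, we get $2mp_{k+1}=O(N^{-\epsilon q/2})$. Since $k\ge4/\epsilon$, the sum is $O(N^{-2q})$. ∎

For $\bar z\in\{0,1\}^r$, define a **reference law** $\mathbb Q_{\bar z}$ on the labels of $m$ passes as follows.

- Each rare row independently receives its $m$ labels from $\mathsf{Mix}(\nu_0)$.
- The public rows follow the logistic model with $h=1$ and $z=\bar z$.
- A probe row always has label 1 if its probe is $10h$, or is $Rz_i-jh$ with $5\le j\le R-5$ and $\bar z_i=1$. Every other probe row always has label 0.

This law involves no satisfying assignment and no choice of $a$. Its defining probabilities can be computed to polynomially many bits in time $\mathrm{poly}(N)$. So it can be sampled in polynomial time with total variation error $o(1)$.

**Lemma 4.** *Suppose that $F_a[\bar z]$ is satisfiable. Then there is a prior, supported on parameters in the ball with $\theta_1=aS/(q+1)$, under which the labels of $m$ passes are within total variation $o(1)$ of $\mathbb Q_{\bar z}$. Under this prior $h=1$, and (C1)–(C4) hold with probability $1-o(1)$.*

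*Proof.* **Step 1: The prior.** Fix a satisfying assignment of $F_a[\bar z]$. Set $h=1$, $\beta=a$ and $z=\bar z$, so that $B_a=1$ and $B_{-a}=0$. Set $b_L=1$ for the true private literals of $F_a$, and $b_L=0$ for all other private literals of both formulas.

Independently for each $(L,j)$, draw $i\sim\nu_{b_L}$ and set
$$(v_{L,j},v'_{L,j})=\begin{cases}(0,0)&i\le1,\\(\Lambda,0)&i=2,\\(0,\ g_i+b_L)&i\ge3.\end{cases}$$
The index $i$ is even exactly when $b_L=1$. So in every case $u_{L,j}=-\tau+g_i$.

All entries of $\phi$ are $O(\log N)$. Hence $q^{-2}+1+\|\phi\|^2/d^2\le(1+1/q)^2$, and the parameter lies in the ball.

**Step 2: The constraints.** Constraints (C1) and (C2) hold by construction, as do the entrywise bounds in (C3) and (C4). By Lemma 3, $\mathbb Ev_{L,j}\le N^{-9}/2$ and $\mathbb Ev'_{L,j}\le N^{-29}/2$. Since $M\ge N^{400}$, Hoeffding's inequality shows that all $8N$ bounds on the averages hold with probability $1-o(1)$.

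**Step 3: The labels.** When all constraints hold, every probe has magnitude at least 5, with the sign used in $\mathbb Q_{\bar z}$. Each probe label then differs from its reference value with probability at most $e^{1-5\lambda}\le e\,d^{-30}$. There are at most $5d^{17}$ probe labels in $m$ passes. So overwriting all of them with their reference values changes the law by $o(1)$.

After this overwriting, the public rows and the individual rare rows are independent. The public rows have exactly their reference law. The rare row $(L,j)$ has law $\mathsf{Mix}(\nu_{b_L})$. By Lemma 3, the remaining distance is at most $4NM\cdot O(N^{-2q})=o(1)$. ∎

### A.4 The reductions

Since $1/(q+1)\ge\gamma$, Lemma 4 has the following consequence.

> $(\star)$ Suppose that an algorithm recovers the sign on the design from $m$ passes, and that $F_a[\bar z]$ is satisfiable. On labels drawn from $\mathbb Q_{\bar z}$, the algorithm outputs $a$ with probability at least $2/3-o(1)\ge0.6$.

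**Proof of Theorem 1.** Suppose that such an algorithm exists. We cut it off at its polynomial time bound on all inputs, and use it to decide whether a 3-CNF formula $F$ is satisfiable.

Process the variables in order. For the current variable $\omega$, form
$$F_+=F\wedge(\omega\vee\omega\vee\omega),\qquad F_-=F\wedge(\bar\omega\vee\bar\omega\vee\bar\omega)$$
on disjoint copies of the variables, with $r=0$. Build the design and run the algorithm on $O(\log N)$ independent draws from the reference law. Let $a$ be the majority answer, and replace $F$ by $F_a$. At the end, accept if and only if the resulting assignment satisfies the original formula.

An unsatisfiable formula is never accepted. Suppose instead that the current $F$ is satisfiable.

- If both $F_+$ and $F_-$ are satisfiable, either answer preserves satisfiability.
- Otherwise the pair is exclusive, so the design is learnable by Lemma 2. By $(\star)$, the majority picks the satisfiable formula with probability at least $1-1/(3N)$.

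A union bound over the variables shows that a satisfiable formula is accepted with probability at least $2/3$. Thus $\mathsf{NP}=\mathsf{RP}$. ∎

**Proof of Theorem 2.** Apply the Cook–Levin construction to verifiers for $\mathsf A$ and its complement on inputs of length $r$. This gives formulas with $r$ public variables, computable in time $\mathrm{poly}(r)$, such that
$$F_+[\bar z]\text{ is satisfiable}\iff\bar z\in\mathsf A,\qquad F_-[\bar z]\text{ is satisfiable}\iff\bar z\notin\mathsf A.$$
The pair is exclusive, so its design $D_r$ is learnable. This design does not depend on $\bar z$.

Given $\bar z$, run the assumed circuit on a draw from $\mathbb Q_{\bar z}$. By $(\star)$, this decides membership in $\mathsf A$ with probability at least $0.6$. Repetition reduces the error below $2^{-r}$. One fixed choice of random bits then works for all $\bar z$, so $\mathsf A\in\mathsf{P/poly}$.

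For the last claim, let $\mathsf A$ be the set of pairs of integers in which the first has a prime factor no larger than the second. This language lies in $\mathsf{NP}\cap\mathsf{coNP}$, and factoring reduces to it by binary search. ∎

## B. Proofs of Proposition 1 and Theorem 3

Let $P_\theta$ be the law of one pass. Suppose some one-pass estimator has $\rho$-error at most $w$ with probability at least $2/3$ throughout $\Theta$. If $\rho(\theta-\theta')>2w$, its success events under $\theta$ and $\theta'$ are disjoint. Hence, for $\theta,\theta'\in\Theta$,
$$\rho(\theta-\theta')>2w\quad\Longrightarrow\quad\mathrm{TV}(P_\theta,P_{\theta'})\ge1/3. \tag{6}$$

**Proof of Proposition 1.** Let $\mathcal L$ be the $m$-pass log-likelihood, and let $U=\{\theta\in\Theta:\rho(\theta-\theta^*)>2w\}$. For $\theta\in U$, (6) bounds the Hellinger affinity of $P_\theta$ and $P_{\theta^*}$ by $\sqrt{1-1/9}\le e^{-1/18}$. Markov's inequality, applied to the square root of the likelihood ratio, gives
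$$\mathbb P\big(\mathcal L(\theta)\ge\mathcal L(\theta^*)-2\big)\le e^{1-m/18}.$$

The set $U$ contains a $1/(mn)$-net of itself with at most $(1+2Smn)^d$ points. The function $\mathcal L$ is $mn$-Lipschitz. So if some $\hat\theta\in U$ has $\mathcal L(\hat\theta)\ge\mathcal L(\theta^*)-1$, then the displayed event occurs at a point of the net. By a union bound, this has probability at most $\delta$. ∎

**Proof of Theorem 3, Part 1.** We combine the affine estimator of Donoho (1994) with the unbiased estimator of a log-probability from inverse sampling (DeGroot, 1959). Let $X$ be the matrix of rows.

*Step 1: An affine approximation.* We have $\mathrm{KL}(P_\theta\|P_{\theta'})\le\|X(\theta-\theta')\|^2/8$. By Pinsker's inequality, $\|X(\theta-\theta')\|\le1$ implies $\mathrm{TV}(P_\theta,P_{\theta'})\le1/4$. By (6), it therefore implies $|x^\top(\theta-\theta')|\le2w$.

The set $\Theta-\Theta$ is convex and contains 0. Rescaling its elements gives
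$$x^\top\Delta\le2w+2w\|X\Delta\|\qquad\text{for all }\Delta\in\Theta-\Theta.$$
By the minimax theorem, there is a vector $\alpha$ with $\|\alpha\|\le2w$ such that $(x-X^\top\alpha)^\top\Delta\le2w$ for all such $\Delta$. So $(x-X^\top\alpha)^\top\theta$ varies by at most $2w$ over $\Theta$. Convex programming therefore finds, in polynomial time, $\alpha$ and $\alpha_0$ with
$$\|\alpha\|\le2.2w,\qquad|x^\top\theta-\alpha^\top X\theta-\alpha_0|\le1.1w\quad\text{for all }\theta\in\Theta.$$

*Step 2: Unbiased logits.* Consider an infinite label sequence for a row with success probability $p$. Let $T_1$ and $T_0$ be the positions of its first one and its first zero. Let $\mathcal H_j=\sum_{i=1}^j1/i$. Then
$$\mathbb E\,\mathcal H_{T_1-1}=\sum_{j\ge1}\frac{(1-p)^j}{j}=-\log p.$$

Let $G$ be a sum of $T_1$ independent standard exponential variables. Then $G$ is exponential with rate $p$, so $\mathrm{Var}(\log G)=\pi^2/6$. Also, $\mathbb E[\log G\mid T_1]$ equals $\mathcal H_{T_1-1}$ minus Euler's constant. Hence $\mathrm{Var}(\mathcal H_{T_1-1})\le\pi^2/6$.

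The same statements hold for $T_0$ with $1-p$ in place of $p$. So $\hat u=\mathcal H_{T_0-1}-\mathcal H_{T_1-1}$ is unbiased for the logit and has variance at most 7.

*Step 3: The estimator.* Output $\alpha_0+\sum_s\alpha_s\hat u_s$. Its bias is at most $1.1w$, and its variance is at most $34w^2$. By Chebyshev's inequality, its error exceeds $15w$ with probability at most $0.2$.

Since $\min(p,1-p)\ge\kappa_0$, all the times $T_0,T_1$ occur within $m=\lceil\kappa_0^{-1}\log(20n)\rceil$ passes, except with probability $2ne^{-m\kappa_0}\le0.1$. The total failure probability is below $1/3$. ∎

**Proof of Theorem 3, Part 2.** Use the construction with $r=0$ and keep only the rare rows. Treat $(\beta,h,\phi)$ as the parameter, and let $\Theta$ be the polytope defined by $h=1$ and (C1)–(C4). Take $x=e_1$ and $w=1/(2N)$.

Then $n=4NM\le d$. All logits lie in $[-\tau-1,0]$, so $\kappa_0\ge e^{-\tau-1}/4\ge1/d$. For an exclusive pair, Lemma 1 with $\hat h=1$ verifies the promise.

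The prior of Lemma 4 lies in $\Theta$ with probability $1-o(1)$. An estimate with error at most $d^\gamma w\le1/2$ has the sign of $\beta=a$. So $(\star)$ holds for the sign of the estimate, and the proof of Theorem 1 applies unchanged. ∎

## C. Proofs for the Bandit Results

Both proofs use the following simulation. In at most $mn/2$ uniform draws from $n$ rows, a given row appears more than $m$ times with probability at most $e^{-m/6}$. For $m=\lfloor d^{1-\epsilon}\rfloor$ and $n\le d^{17}$, we have $ne^{-m/6}=o(1)$ as $d\to\infty$. So $m$ passes supply a fresh label for every draw with probability $1-o(1)$.

**Proof of Corollary 1.** With probability at least $0.995$, every row appears among $\lceil n\log(200n)\rceil$ draws. These draws then contain one pass. For large $d$ we have $d^{-\gamma}<\gamma$ and $\exp(-d^\gamma)\le0.005$, so the one-pass estimator identifies the best arm with probability at least $0.99$.

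Conversely, an efficient algorithm as in the statement could be run on simulated draws. It would recover the sign from $m$ passes with probability $0.7-o(1)\ge2/3$. Theorem 1 then gives $\mathsf{NP}=\mathsf{RP}$. ∎

**Proof of Theorem 4.** Take a learnable design with $n\le d^{17}$ and $d$ large. Put
$$m=\lfloor\sqrt d\rfloor,\qquad T=\lfloor mn/2\rfloor,\qquad\eta=1/\lceil10\sqrt T\rceil.$$
With probability $1/2$, both arms equal one uniformly random row. Otherwise the round is a *decision round*, with arms $\pm\eta e_1/S$. A mistake in a decision round costs $\tanh(\eta|\theta_1^*|/(2S))$. This lies between $\eta|\theta_1^*|/(3S)$ and $\eta|\theta_1^*|/(2S)$.

*Step 1: The minimax regret is small.* Wait until every row has appeared, which takes at most $2n(1+\log n)$ rounds in expectation. From then on, follow the sign of the one-pass estimate of $\theta_1^*$. If the estimate is accurate and its sign is wrong, then $|\theta_1^*|\le d^{-\gamma}S$. So for large $d$ the expected regret is at most
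$$\frac\eta2\Big(2n(1+\log n)+Td^{-\gamma}+Te^{-d^\gamma}\Big)\le d^{-\gamma}\sqrt T.$$

*Step 2: Low regret reveals the sign.* Suppose that an efficient learner has expected regret at most $\gamma\sqrt T/2000$, and that $|\theta_1^*|\ge\gamma S$. Each mistake costs at least $\gamma/(33\sqrt T)$, so the expected number of mistakes is at most $T/60$.

With probability at least $0.9-o(1)$, there are fewer than $T/6$ mistakes and more than $T/3$ decision rounds. On that event, the arm played in the majority of decision rounds has the sign of $\theta_1^*$.

*Step 3: Simulation.* Supply the rewards of the rows from $m$ passes, and answer each decision round with a fair coin. The coins change the law of the interaction by at most $T\eta^2/8\le1/800$ in KL divergence, and hence by at most $1/40$ in total variation.

We have thus recovered the sign in polynomial time with probability at least $0.875-o(1)\ge2/3$. Theorem 1 gives $\mathsf{NP}=\mathsf{RP}$. ∎
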